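# The number of dual variables in submodular relaxations of Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The submodular relaxation (SMR) of Osokin and Vetrov attains the standard LP bound of a Potts energy on $n$ nodes with $n$ dual variables, whatever the number $k$ of labels. We ask how far this count can be reduced, and whether it can be kept for other priors. We fix the pairwise potentials and consider Lagrangians that are submodular in $m$ binary variables, with the unary potentials and the dual variables entering linearly through unary terms. The encoding, the auxiliary variables and the dualized linear constraints are arbitrary. The bound must be valid, and at least the LP bound, for all unary potentials.

On the square grid, for $m\le 2^{cn^{1/4}}$, we prove that the Potts model with $k\ge3$ needs $\Omega(n/\log^3m)$ dual variables. In the same range, linear and quadratic priors truncated at a distance $2\le\tau\le k-3$ need $\Omega(n(k-\tau)/\log^3m)$. For fixed $k$ and $m\ge n^2$, $O(n/\log m)$ dual variables suffice on the grid. For the fully connected Potts model with $n^2$ labels and polynomial $m$, we prove that $\Omega(n)$ are needed, so SMR is optimal up to a constant factor. All bounds are unconditional.

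## 1 Introduction

Energy minimization in a Markov random field (MRF) is often approached through the standard linear programming (LP) relaxation. Large instances are solved in the dual: some constraints are moved into the objective, and the remaining problem is given to a combinatorial algorithm. The number of dual variables is then the dimension of a non-smooth concave maximization problem.

With $n$ nodes and $k$ labels, decomposition of a grid into trees uses about $nk$ dual variables [3]. Osokin and Vetrov [1] instead dualize only the $n$ constraints that give each node one label. The remaining problem is a graph cut, and for Potts energies the bound equals the LP bound. They name the small number of dual variables as the main advantage of their method, SMR.

Other encodings can do better on other energies. Convex priors need no dual variables at all [4], and neither does the Potts model with two labels. This raises two questions. Can a better encoding, with polynomially many auxiliary variables, remove most of the $n$ dual variables for Potts energies? Can it give a count independent of $k$ for truncated priors?

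We answer both in the negative, for all Lagrangians of the form given in definition 1 that attain the LP bound. The table shows the results when the number of binary variables is bounded by a fixed, sufficiently large polynomial in $n$.

| Model | Necessary | Sufficient |
|---|---|---|
| Potts, grid, fixed $k\ge3$ | $\Omega(n/\log^3n)$ (theorem 3) | $O(n/\log n)$ (theorem 1) |
| Truncated prior, grid, $2\le\tau\le k/2$, $6\le k\le n$ | $\Omega(nk/\log^3n)$ (theorem 4) | $O(nk)$ (theorem 1) |
| Potts, fully connected, $k=n^2$ | $\Omega(n)$ (theorem 5) | $n$ (SMR [1]) |

Thus on grids the count of SMR can be improved by a logarithmic factor, but by no more than its cube. Its independence of $k$ is lost when the Potts prior $\min(|p-p'|,1)$ is replaced by $\min(|p-p'|,2)$.

Sec. 2 discusses earlier work and sec. 3 fixes notation. Sec. 4 defines the class of Lagrangians and gives the upper bound. Sec. 5 proves the lower bounds, and sec. 6 lists what remains open. Two constructions are deferred to the appendices.

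## 2 Related works

**Encodings for graph cuts.** SMR grew out of the submodular decomposition of [2]. Ishikawa [4] encodes ordered labels by cumulative indicators. Iwamasa [15] studies which functions are representable by graph cuts under a given encoding, without dual variables. Pansari et al. [5] derive submodular extensions from LP relaxations for particular encodings. Zach and Häne [6] give compact LP relaxations for piecewise linear priors. We know of no earlier lower bound on the number of dual variables for these models that holds for all encodings.

**Universality of the LP relaxation.** Průša and Werner showed that arbitrary linear programs can be encoded in the local polytope [7], even for Potts energies [8]. We borrow their idea of building linear equations from small gadgets on an optimal face. Universality does not by itself bound the number of dual variables. Our gadgets must also preserve integer solutions, because we allow relaxations tighter than the LP.

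**Lower bounds for formulations.** Bader et al. [9] measure how many rows separate a given matrix from total unimodularity. Cevallos et al. [10] bound the number of integer variables in small mixed-integer formulations. Their question resembles ours, but their method starts from large extension complexity, whereas the local polytope has a compact description. Hertrich and Stargalla [11] prove size bounds for tropical circuits on polytopes with compact descriptions. Their model has neither dual variables nor a submodular minimization step.

## 3 Notation and preliminaries

**Notation.** A *model* consists of a graph $(\mathcal V,\mathcal E)$ with $n$ nodes, none isolated, a set $\mathcal P$ of $k\ge2$ labels, and pairwise potentials $\psi_{ij}$. The unary potentials $\theta\in\mathbb R^{\mathcal V\times\mathcal P}$ are the input. The energy is
$$E(x;\theta)=\sum_{i\in\mathcal V}\theta_{ix_i}+\sum_{\{i,j\}\in\mathcal E}\psi_{ij}(x_i,x_j),$$
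and its minimum is $\mathrm{OPT}(\theta)$. We write $y(x)$ for the vector of indicators $[x_i=p]$. Logarithms are binary. The *grid* is the 4-connected $\sqrt n\times\sqrt n$ grid.

A *Potts model* has $\psi_{ij}(p,p')=C_{ij}[p\ne p']$ with $C_{ij}>0$. A *truncated prior* has labels $0,\dots,k-1$ and $\psi_{ij}(p,p')=C_{ij}\,\kappa(|p-p'|)$ with $C_{ij}>0$. Here $\kappa$ is nondecreasing, satisfies $\kappa(0)<\kappa(1)<\kappa(2)$, and is constant from an integer $\tau\ge2$ on. The truncated linear and quadratic priors are examples.

**The standard LP relaxation** minimizes $\sum\theta_{ip}y_{ip}+\sum\psi_{ij}(p,p')y_{ij,pp'}$ over the local polytope
$$y\ge0,\qquad\sum_py_{ip}=1,\qquad\sum_{p'}y_{ij,pp'}=y_{ip},\qquad\sum_py_{ij,pp'}=y_{jp'}.$$
We denote its value by $\mathrm{LP}(\theta)$, and the set of unary parts $(y_{ip})$ of its optimal solutions by $\Phi(\theta)$.

We use a standard fact. If a linear program over a fixed polytope depends on $\theta$ only through a term $\langle\theta,y\rangle$ in the objective, then the supergradients of its value at $\theta$ are exactly the vectors $y$ of its optimal solutions. In particular $\partial\,\mathrm{LP}(\theta)=\Phi(\theta)$.

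**Exposed relations.** Give each node a nonempty set $\mathcal P_i\subseteq\mathcal P$ of allowed labels. A relation $\mathcal R_{ij}\subseteq\mathcal P_i\times\mathcal P_j$ is *exposed* if, for some functions $\eta_{ij},\eta_{ji}$, it is the set of minimizers over $\mathcal P_i\times\mathcal P_j$ of
$$\psi_{ij}(p,p')+\eta_{ij}(p)+\eta_{ji}(p').\tag{1}$$

Two cases will recur. The full product is exposed if one factor is a singleton. The graph of a map $\pi:\mathcal P_i\to\mathcal P_j$ is exposed if there is an $\eta$ such that, for each $p$, the label $\pi(p)$ is the unique minimizer of $\psi_{ij}(p,\cdot)+\eta(\cdot)$ over $\mathcal P_j$. Exposedness does not depend on the weight $C_{ij}$, so we take $C_{ij}=1$ when checking it.

**Lemma 1.** *Suppose that every edge has an exposed relation and that some labeling satisfies all of them. Then, for some $\theta^\circ$, the optimal LP solutions are exactly the points of the local polytope whose pairwise marginals are supported on the relations.*

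*Proof.* Extend each $\eta_{ij}$ outside $\mathcal P_i$ by a large constant, so that the minimizers of (1) over $\mathcal P\times\mathcal P$ are still $\mathcal R_{ij}$. Put $\theta^\circ_{ip}=\sum_j\eta_{ij}(p)$. On the local polytope, the objective is the sum over the edges of the expectations of (1). This is at least the sum of the minima, with equality exactly at the stated points. The given labeling is one of them. ∎

## 4 Submodular Lagrangians

### 4.1 The class of relaxations

**Definition 1.** A *submodular Lagrangian* with $m$ binary and $r$ dual variables is a function
$$L(z,\lambda;\theta)=F(z)+\langle\theta,A(z)\rangle+\langle\lambda,B(z)\rangle,\qquad z\in\mathcal Z,\ \lambda\in\mathbb R^r.$$
Here $\mathcal Z\subseteq\{0,1\}^m$ is nonempty and closed under $\wedge$ and $\vee$, the function $F$ is submodular on $\mathcal Z$, and the maps $A$ and $B$ are affine. Its bound is $\mathrm{LB}(\theta)=\sup_\lambda\min_zL(z,\lambda;\theta)$. It *attains the LP bound* if
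$$\mathrm{LP}(\theta)\le\mathrm{LB}(\theta)\le\mathrm{OPT}(\theta)\qquad\text{for all }\theta.\tag{2}$$

The data $\mathcal Z,F,A,B$ may depend on the model in any way, but not on $\theta$. Some restriction on the role of $\theta$ is necessary, since otherwise $L$ could be the constant $\mathrm{LP}(\theta)$. Ours is the natural one: on the full cube, a function that is affine in $(\theta,\lambda)$ and submodular for all their values has this form. We do not require $F$ to be graph-representable, or $A$ and $B$ to be local or sparse.

SMR is the case $m=nk$, $r=n$, $A(z)=z$, $B_i(z)=\sum_pz_{ip}-1$. It satisfies (2) for Potts models [1, theorem 4]. The construction of [4] is a case with $r=0$.

A multiplier restricted to $\lambda_j\ge0$ costs one more binary variable $s$. Add the term $\lambda_jHs$, where $H\ge\max_z|B_j(z)|$. Negative values of $\lambda_j$ are then no better than zero, so the restriction can be dropped.

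### 4.2 Trading dual variables for binary variables

**Theorem 1.** *For any model on the grid and any integer $b\ge1$, there is a submodular Lagrangian that attains the LP bound with*
$$m\le nk^{18b},\qquad r\le 2nk/b.$$
*Its inner minimization is one graph cut. In particular, for any $m\ge\max(n^2,k^{36})$, at most $m$ binary variables and $O(nk\log k/\log m)$ dual variables suffice.*

The proof is in appendix A. It also shows that dual decomposition into polynomially many trees is a special case of definition 1, with $\log m=O(\log n\log k)$. So the lower bounds below apply to that method too.

## 5 Theoretical analysis

### 5.1 Definitions and the general lower bound

All our lower bounds come from one system of equations, the homogeneous form of the local polytope of a complete bipartite graph.

**Definition 2.** A *crossbar of format $(d,q)$* has $d$ left and $d$ right *positions*, each with *symbols* $1,\dots,q$. Its variables are $u_{fa}$, for a position $f$ and a symbol $a$, and $w_{fa,gb}=w_{gb,fa}$, for positions $f,g$ on opposite sides. Its equations are
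$$\sum_bw_{fa,gb}=u_{fa}\qquad\text{for all opposite }f,g\text{ and all }a.\tag{3}$$
A *word* $\sigma$ chooses a symbol at every position. It defines the solution $u_{fa}=[a=\sigma_f]$, $w_{fa,gb}=u_{fa}u_{gb}$.

**Definition 3.** A model *carries $T$ crossbars* if there are unary potentials $\theta^\circ$ and linear functions $u^t_{fa},w^t_{fa,gb}$ of the unary marginals, $t=1,\dots,T$, with two properties.

- **(C1)** On $\Phi(\theta^\circ)$ these functions are nonnegative and satisfy (3) for every $t$.
- **(C2)** For every $t$ and every word $\sigma$, there is a labeling $x$ with $y(x)\in\Phi(\theta^\circ)$ at which crossbar $t$ takes the solution of $\sigma$ and all other crossbars vanish.

**Theorem 2.** *Put $M=m+2$ and $R=\lceil\log M\rceil$. Suppose that a model carries $T$ crossbars of format $(d,q)$, with $q$ even and*
$$\bigl(q/(16R)\bigr)^d\ge M^{16}.\tag{4}$$
*Then every submodular Lagrangian with $m$ binary variables that attains the LP bound has $r>Tq/8$.*

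The idea is as follows. A set of symbols partitions the binary variables into classes that move together when only those symbols are used. With few dual variables, we can choose the set so that adding a few words activates no new dualized constraint. We can then halve a class repeatedly while keeping many words that split it. This cannot continue for $R$ rounds.

*Proof.* We need three lemmas. The first replaces the Lagrangian by a cone. Let $\mathcal M=\{1,\dots,m\}\cup\{\bot,\top\}$. Given a preorder $\preceq$ on $\mathcal M$, call $z\in\mathbb R^{\mathcal M}$ *monotone* if $z_e\le z_{e'}$ whenever $e\preceq e'$.

**Lemma 2.** *There are a preorder on $\mathcal M$, a linear map $B:\mathbb R^{\mathcal M}\to\mathbb R^r$, and linear functions $u^t_{fa},w^t_{fa,gb}$ on $\mathbb R^{\mathcal M}$, called readouts, such that the cone $\mathcal K=\{z\text{ monotone}:Bz=0\}$ has two properties.*

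- **(K1)** *On $\mathcal K$ the readouts are nonnegative and satisfy (3).*
- **(K2)** *For every $t$ and $\sigma$, there is $z^{t,\sigma}\in\mathcal K$ at which crossbar $t$ reads the solution of $\sigma$ and all other crossbars read zero.*

*Proof.* By LP duality, $\mathrm{LB}(\theta)$ is the minimum of $\mathbb E[F(z)+\langle\theta,A(z)\rangle]$ over distributions on $\mathcal Z$ with $\mathbb E\,B(z)=0$. This program is feasible because $\mathrm{LB}$ is finite.

Let $\lambda^\circ$ be an optimal dual vector at $\theta^\circ$, and let $\Lambda$ be the set of minimizers of $L(\cdot,\lambda^\circ;\theta^\circ)$. A feasible distribution is optimal exactly when it is supported on $\Lambda$. Hence
$$\partial\,\mathrm{LB}(\theta^\circ)=\{A(z):z\in\operatorname{conv}\Lambda,\ B(z)=0\}.\tag{5}$$

Let $x$ be a labeling from (C2). Integral unary marginals determine the pairwise ones, so $E(x;\theta^\circ)=\mathrm{LP}(\theta^\circ)$. By (2), the concave functions $\mathrm{LP}\le\mathrm{LB}\le E(x;\cdot)$ all agree at $\theta^\circ$. Therefore
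$$y(x)\in\partial\,\mathrm{LB}(\theta^\circ)\subseteq\partial\,\mathrm{LP}(\theta^\circ)=\Phi(\theta^\circ).\tag{6}$$

By submodularity, $\Lambda$ is closed under $\wedge$ and $\vee$. We use Birkhoff's representation of such families [12]. Extend each $z\in\Lambda$ by $z_\bot=0$ and $z_\top=1$. Put $e\preceq e'$ if $z_e\le z_{e'}$ for all $z\in\Lambda$.

Every upper set $U$ other than $\emptyset$ and $\mathcal M$ has its indicator in $\Lambda$. Indeed, each $e\in U$ has $z_e=1$ for some $z\in\Lambda$, since otherwise $e\preceq\bot$ and $U=\mathcal M$. The meet of all such $z$ is the indicator of $\{e':e\preceq e'\}$, and $U$ is the union of these sets. Decomposing a monotone vector into its upper level sets now writes it as a constant vector plus a nonnegative multiple of a point of $\operatorname{conv}\Lambda$.

Replace each affine function $c_0+\sum_ec_ez_e$ in $A$ and $B$ by the linear function $c_0(z_\top-z_\bot)+\sum_ec_e(z_e-z_\bot)$. This keeps its values on $\operatorname{conv}\Lambda$ and makes it vanish on constant vectors. Define the readouts by composing $A$ with the functions of definition 3.

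By (5) and (6), $A$ maps $\mathcal K$ into the cone generated by $\Phi(\theta^\circ)$, and its image contains every $y(x)$ from (C2). This gives (K1) and (K2). ∎

**Lemma 3.** *Let $z\in\mathcal K$, and let $h\in\ker B$ be constant on each level set of $z$. Then the readouts of $h$ satisfy (3), and every readout that vanishes at $z$ vanishes at $h$.*

*Proof.* For small $\varepsilon>0$, both $z+\varepsilon h$ and $z-\varepsilon h$ lie in $\mathcal K$. Apply (K1) to both. ∎

**States.** A *state* $S$ chooses a set $S^t_f$ of symbols at each position of each crossbar. These symbols are *stale*, and the others are *fresh*. The size of the state is $\|S\|=\sum_t\max_f|S^t_f|$.

Let $\mathcal K(S)$ be the set of $z\in\mathcal K$ with $u^t_{fa}(z)=0$ for all fresh symbols. Two elements of $\mathcal M$ lie in the same *class* of $S$ if every $z\in\mathcal K(S)$ takes equal values on them. Since $\mathcal K(S)$ is convex, it contains a point $z^S$ whose level sets are exactly the classes.

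Let $W(S)$ be the space of vectors that are constant on each class, and define the *rank*
$$\operatorname{rk}(S)=\dim B\,W(S)\le r.$$
Enlarging $S$ refines the classes, so it enlarges $W(S)$ and cannot decrease the rank.

Assume, for a contradiction, that $r\le Tq/8$. Choose a state $S^\circ$ that maximizes
$$\operatorname{rk}(S)-\|S\|/4.\tag{7}$$
Comparison with the empty state gives $\|S^\circ\|\le4r\le Tq/2$. So in some crossbar $t$, every position has at least $q/2$ fresh symbols. From now on all words belong to this crossbar, and we drop the index $t$. We use the following terms.

- $S+\sigma$ is the state obtained by making the symbols of $\sigma$ stale. Its size is at most $\|S\|+1$.
- $S$ is *stable* if $\operatorname{rk}(S+\sigma+\rho)=\operatorname{rk}(S)$ for all words $\sigma,\rho$.
- Words $\sigma,\rho$ are *independent* for $S$ if each side has a position where their symbols are fresh and distinct.
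- A word $\sigma$ *cuts* a class $C$ if $z^\sigma$ is not constant on $C$. A threshold on $z^\sigma$ then divides $C$ into a nonempty *upper part* and a nonempty *lower part*.

The state $S^\circ$ is stable, because by (7) two words raise its rank by at most $1/2$.

A word with a fresh symbol cuts some class of $S$. Otherwise lemma 3, applied to $z^S$ and $h=z^\sigma$, would make the readout of that symbol zero at $z^\sigma$, whereas it is one.

**Lemma 4.** *Let $S$ be stable, let $\sigma,\rho$ be independent for $S$, and let both cut a class $C$. Let $H_\sigma,H_\rho$ be parts of $C$ defined by thresholds on $z^\sigma,z^\rho$, both upper or both lower, with $H_\sigma\cap H_\rho\ne\emptyset$. Then one of the two words captures the other. Here $\rho$ captures $\sigma$ if, for every state $S'\supseteq S+\rho$ in which $\sigma$ has a fresh symbol, $\sigma$ cuts a class of $S'$ contained in $H_\rho$.*

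*Proof.* Put $H=H_\sigma\cap H_\rho$. Choose $\varepsilon_1,\varepsilon_2>0$ so that the level sets of
$$z^*=z^S+\varepsilon_1z^\sigma+\varepsilon_2z^\rho$$
are the common refinement of the level sets of the three summands. Then $H$ is a union of level sets of $z^*$. Since $z^*\in\mathcal K(S+\sigma+\rho)$, the indicator $1_H$ lies in $W(S+\sigma+\rho)$.

By stability, $B\,W(S+\sigma+\rho)=B\,W(S)$. So there is $v\in W(S)$ such that $h=1_H-v$ lies in $\ker B$. The vector $h$ is constant on the level sets of $z^*$, and lemma 3 applies.

*The fresh readouts of $h$.* By (K1), a readout $w_{fa,gb}(z^S)$ vanishes if $a$ or $b$ is fresh. Hence, if $a$ or $b$ is fresh,
$$w_{fa,gb}(h)=0\quad\text{unless }(a,b)=(\sigma_f,\sigma_g)\text{ or }(a,b)=(\rho_f,\rho_g).$$

Take a right position $g$ where $\sigma_g,\rho_g$ are fresh and distinct, and put $c_\sigma=u_{g\sigma_g}(h)$ and $c_\rho=u_{g\rho_g}(h)$. For any left position $f$, equation (3) at these two symbols gives
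$$w_{f\sigma_f,g\sigma_g}(h)=c_\sigma,\qquad w_{f\rho_f,g\rho_g}(h)=c_\rho.$$
Equation (3) at a fresh symbol $a$ of $f$ then gives
$$u_{fa}(h)=c_\sigma[a=\sigma_f]+c_\rho[a=\rho_f].\tag{8}$$

At a left position where the two symbols are fresh and distinct, their readouts are therefore $c_\sigma$ and $c_\rho$. Repeating the argument from that position proves (8) on the right side too. In all other crossbars, the readouts of fresh symbols vanish at $z^*$ and hence at $h$.

*The coefficients are not both zero.* Suppose that $c_\sigma=c_\rho=0$. For small $\varepsilon>0$, consider $z^S+\varepsilon h$ if the parts are upper, and $z^S-\varepsilon h$ if they are lower.

This vector is monotone. Between different classes, the order inequalities are strict at $z^S$. Within a class, $z^S$ and $v$ are constant, and $\pm1_H$ is monotone because $z^\sigma$ and $z^\rho$ are. The vector also lies in $\ker B$, and its readouts of fresh symbols vanish. So it belongs to $\mathcal K(S)$. But it is not constant on $C$, because $\emptyset\ne H\ne C$. This contradicts the definition of a class.

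*Capture.* By symmetry, let $c_\sigma\ne0$. Let $S'\supseteq S+\rho$, and let $\sigma_f$ be fresh for $S'$. Then $\sigma_f\ne\rho_f$, so (8) gives $u_{f\sigma_f}(h)=c_\sigma\ne0$.

Since $z^\rho\in\mathcal K(S')$, the set $H_\rho$ is a union of classes of $S'$. If $\sigma$ cut none of these classes, $H$ would be a union of classes too, and so $h\in W(S')$. Lemma 3 applied to $z^{S'}$ would give $u_{f\sigma_f}(h)=0$, a contradiction. ∎

We return to theorem 2.

**Rounds.** Starting from $S^\circ$, we perform $R$ rounds. A round first adds one word, chosen below. Then, while the state is not stable, it adds a pair of words that raises the rank.

Suppose that at some moment $i$ single words and $p$ pairs have been added. The rank has risen by at least $p$, and the size by at most $i+2p$. Maximality in (7) gives $p\le(i+2p)/4$, that is, $2p\le i$. So every round terminates, and at most $2R$ words are ever added.

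**Worn words.** At each position fix $q/2$ symbols that are fresh for $S^\circ$, and let $\Omega$ be the set of words that use only these symbols. Call a word of $\Omega$ *worn* for $S$ if, on at least one side, at least $d/2$ of its symbols are stale.

Let $S$ arise from $S^\circ$ by adding at most $2R$ words. In a uniformly random word of $\Omega$, the symbols are stale independently, each with probability at most $4R/q<1$. By (4), the number of worn words is at most
$$2\cdot2^d(4R/q)^{d/2}|\Omega|=2(16R/q)^{d/2}|\Omega|\le\Delta:=2M^{-8}|\Omega|.$$

**The invariant.** Between rounds we keep a stable state $S$, a class $C$ of $S$, and a set $Y\subseteq\Omega$ of words that cut $C$, such that
$$|Y|\ge2\Delta|C|^6.\tag{9}$$
Initially every word of $\Omega$ cuts some class. The sixth powers of the class sizes sum to at most $M^6$, and $|\Omega|\ge2\Delta M^6$. So some class satisfies (9).

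**One round.** For each $\sigma\in Y$, fix a threshold that divides $C$, and let $H_\sigma$ be a part of size at most $|C|/2$. Since $\sum_{j\ge1}2^{-j}=1$, there is $j\ge1$ such that at least $2^{-j}|Y|$ words satisfy
$$2^{-j-1}|C|<|H_\sigma|\le2^{-j}|C|.$$
At least half of these parts are of the same kind, upper or lower. By averaging, some element of $C$ lies in at least a fraction $2^{-j-1}$ of the parts of that kind. Let $Y_1$ be the corresponding set of words, and put $N=|Y_1|$. Since $|C|\ge2^j$, inequality (9) gives
$$N\ge2^{-2j-2}|Y|\ge8\Delta.$$

If $\rho$ is not worn for $S$, and $\sigma$ is not worn for $S+\rho$, then the two words are independent for $S$. Indeed, on each side, more than half of the symbols of $\rho$ are fresh, and more than half of the symbols of $\sigma$ are fresh and differ from those of $\rho$.

So $Y_1$ contains at least $(N-\Delta)^2/2$ unordered independent pairs. By lemma 4, some $\rho\in Y_1$ captures at least
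$$(N-\Delta)^2/(2N)\ge N/2-\Delta$$
words of $Y_1$. Add this $\rho$, and complete the round to a stable state $S'$.

At least $N/2-2\Delta\ge N/4$ of the captured words are not worn for $S'$. Each of them has a fresh symbol, so it cuts a class of $S'$ inside $H_\rho$. Since $2j+4\le6j$,
$$N/4\ge2^{-2j-4}\cdot2\Delta|C|^6\ge2\Delta\bigl(2^{-j}|C|\bigr)^6\ge2\Delta|H_\rho|^6.$$
The sixth powers of the sizes of the classes inside $H_\rho$ sum to at most $|H_\rho|^6$. Hence one of these classes satisfies (9), and its size is at most $|C|/2$.

After $R$ rounds, $|C|\le M/2^R\le1$. By (9) some word cuts $C$, which is impossible for a single element. Therefore $r>Tq/8$. ∎

### 5.2 Potts MRFs on the grid

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For any Potts model on the grid with $k\ge3$, every submodular Lagrangian that attains the LP bound with $2\le m\le2^{cn^{1/4}}$ has*
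$$r\ge\frac{cn}{\log^3m}.$$

*Proof.* We build crossbars from a planar system of equations. An *adder network* is a graph whose edges, called wires, carry real values. Each vertex is a *fork* or an *adder*. A fork has degree at most three and makes its wires equal. An adder has degree three and makes one wire the sum of the other two.

**Lemma 5.** *There is a constant $c_0$ such that, for all $d,q\ge2$, there is an adder network with designated wires $u_{fa},w_{fa,gb}$ and the following properties.*

1. *Every real solution satisfies (3).*
2. *The solution of every word extends to a $0/1$ solution of the network.*
3. *After each wire is subdivided by at least three nodes, the network is an induced subgraph of the interior of a square grid of side $c_0dq$.*

Lemma 5 is proved in appendix B.

Take $d=16R$ and $q=32R$, so that (4) holds. Since $m\ge2$, we have $R\le3\log m$. For small enough $c$, the grid contains $T=\Omega(n/R^4)$ disjoint squares of side $c_0dq$. Place a copy of the network in each.

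Allow a single label at each unused node, and put the full product relation on its edges. At the used nodes, allow the following labels.

- An adder allows $\{1,2,3\}$. Its summands are the marginals of labels $1$ and $2$.
- The neighbor of an adder on its second summand wire allows $\{2,3\}$.
- Every other used node allows $\{1,3\}$.

The value of a node that is not an adder is the marginal of its label other than $3$.

Consider an edge whose target node allows $\{p,3\}$, and put $\eta(p)=0$. The choice $\eta(3)=-1/2$ exposes the *selecting* map, which sends $p$ to $p$ and all other labels to $3$. The choice $\eta(3)=1/2$ exposes the *merging* map, which sends $3$ to $3$ and all other labels to $p$.

Use selecting maps from each adder to its two summand neighbors. Use merging maps from each adder to its sum neighbor, and on all remaining edges of the network.

Every $0/1$ solution of the networks gives a labeling that satisfies these relations. A node of value $0$ takes label $3$, and a node of value $1$ takes its other label. An adder takes label $1$ or $2$ if the corresponding summand is $1$, and label $3$ otherwise.

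So lemma 1 applies. On its optimal face, an edge with map $\pi$ imposes $y_{jp'}=\sum_{\pi(p)=p'}y_{ip}$. These are the equations of the networks, which proves (C1). For (C2), use the solution of $\sigma$ in one square and the zero solution in all the others.

Theorem 2 gives $r>Tq/8=\Omega(n/R^3)$. ∎

**Corollary 1.** *Fix $k\ge3$, and let $n^2\le m\le2^{cn^{1/4}}$ with $n$ large. For a Potts model on the grid, the least number of dual variables that attains the LP bound with at most $m$ binary variables is $\Omega(n/\log^3m)$ and $O(n/\log m)$.*

### 5.3 Truncated priors

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For any truncated prior on the grid with $k\ge\tau+3$, every submodular Lagrangian that attains the LP bound with $2\le m\le2^{cn^{1/4}}$ has*
$$r\ge\frac{cn(k-\tau)}{\log^3m}.$$

*Proof.* We use the layout of theorem 3, but each square now carries $K=\lfloor(k-\tau)/3\rfloor$ copies of the network. Copy $t$, for $0\le t<K$, uses labels $3t,3t+1,3t+2$. All copies share the label $o=k-1$, which is at distance at least $\tau$ from all of these.

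An adder allows $o$ and all labels $3t$ and $3t+2$. Every other used node has a type $\ell\in\{0,1,2\}$, and allows $o$ and all labels $3t+\ell$. Its value in copy $t$ is the marginal of label $3t+\ell$. The two summand neighbors of an adder have types $0$ and $2$, and the remaining nodes have type $1$.

Consider an edge whose target is not an adder. For a number $\gamma<\kappa(2)$, put $\eta(o)=\gamma-\kappa(\tau)$, and put $\eta=0$ on the other labels. From a source label $p\ne o$, moving to $o$ costs $\gamma$, and moving to $p'\ne o$ costs $\kappa(|p-p'|)$. From $o$, staying at $o$ costs $\kappa(0)+\gamma-\kappa(\tau)$, which is less than the cost $\kappa(\tau)$ of every alternative. So $o$ is sent to $o$, and we obtain two exposed maps.

- If $\kappa(0)<\gamma<\kappa(1)$, a label $p\ne o$ is sent to itself when the target allows it, and to $o$ otherwise. Use this map from each adder to its summand neighbors.
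- If $\kappa(1)<\gamma<\kappa(2)$, a label $p\ne o$ is sent to the target label within distance one of it. Use this map from each adder to its sum neighbor, and on the remaining edges of the network. On these edges such a label exists and belongs to the same copy. It is unique because the target labels are three apart.

A $0/1$ solution of one copy in one square gives a labeling that satisfies all relations. Nodes of value $1$ take their label of that copy, an adder takes the label of its nonzero summand, and all other used nodes take $o$. By lemma 1, the network equations hold on the optimal face for each copy separately.

Thus the model carries $\Omega(Kn/R^4)$ crossbars of format $(16R,32R)$. Since $K\ge(k-\tau)/5$, theorem 2 gives the claim. ∎

Without truncation, the linear and quadratic priors need no dual variables [4].

### 5.4 Fully connected Potts MRFs

When many labels are available, the logarithmic loss disappears.

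**Theorem 5.** *Fix an integer $\gamma\ge1$, and let $s$ be sufficiently large in terms of $\gamma$. Consider a Potts model with $k\ge s^2$ labels on a disjoint union of $T\ge1$ cliques of size $s$, so that $n=Ts$. Every submodular Lagrangian that attains the LP bound with $m\le s^\gamma$ has*
$$r\ge\frac{n}{2^{15}(\gamma+1)^2}.$$

*Proof.* Put $d=32(\gamma+1)$ and $q=2\lfloor s/(4d^2)\rfloor$. For large $s$ we have
$$q\ge s/(4d^2),\qquad M\le s^{\gamma+1},\qquad q/(16R)\ge\sqrt s.$$
So (4) holds. We place one crossbar in each clique.

Use one node $(f,a,g)$ for each equation (3). There are $2d^2q\le s$ of these, and every remaining node is allowed a single label. Use one label for each variable $w_{fa,gb}$, and one label $o_{fa}$ for each variable $u_{fa}$. This takes $d^2q^2+2dq\le s^2$ labels. Node $(f,a,g)$ allows $o_{fa}$ and the labels $w_{fa,gb}$ for all $b$.

Two of these nodes share at most one label. If they share none, their potential is constant and the full product is exposed. If they share $p$, let $\xi,\xi'$ indicate whether each takes $p$. Their potential is $1-\xi\xi'$, and
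$$1-\xi\xi'+\tfrac12(\xi+\xi')=1+\tfrac12|\xi-\xi'|.$$
So the relation $\xi=\xi'$ is exposed.

The labeling that gives every node $(f,a,g)$ the label $o_{fa}$ satisfies all relations. So does the labeling of a word $\sigma$, obtained from it by giving each node $(f,\sigma_f,g)$ the label $w_{f\sigma_f,g\sigma_g}$.

On the optimal face from lemma 1, each label has the same marginal at all the nodes $(f,a,g)$ of a clique that allow it. Read $w_{fa,gb}$ as the marginal of the corresponding label. Then $\sum_bw_{fa,gb}$ equals one minus the marginal of $o_{fa}$, and so does not depend on $g$. Read $u_{fa}$ as this sum for one fixed $g$.

Properties (C1) and (C2) follow, and theorem 2 gives $r>Tq/8\ge n/(32d^2)$. ∎

**Corollary 2.** *Fix $\gamma\ge3$. For a fully connected Potts model with $n^2$ labels, the least number of dual variables that attains the LP bound with at most $n^\gamma$ binary variables is $\Theta(n)$. SMR achieves this order.*

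Taking $s=n^{\varepsilon/2}$ in theorem 5 gives the same conclusion, on a union of cliques, with only $n^\varepsilon$ labels.

## 6 Conclusion

Among polynomial-size submodular Lagrangians that attain the LP bound, one dual variable per node is optimal up to a constant for Potts models with many labels. On grids with at least three labels, it is optimal up to a factor $O(\log^3n)$. For priors truncated at $2\le\tau\le k/2$, with $k\ge6$ and $k$ polynomial in $n$, no encoding saves more than the same factor over the $nk$ dual variables of tree decomposition.

The exponent of the logarithm on grids remains open between $1$ and $3$. We also do not know whether three labels force $\Omega(n)$ dual variables on some graph. Our bounds do not address relaxations that only approximate the LP bound, or the running time of dual solvers.

## Appendix A. Proof of theorem 1

We first simulate formulas by graph cuts, using the usual series and parallel constructions. Consider a formula built from affine functions of $(\theta,\lambda)$ by sums and $N$ binary minima. We claim that it equals $\min_{z\in\mathcal Z}G(z)$, where

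- $\mathcal Z\subseteq\{0,1\}^N$ is defined by inequalities $z_e\le z_{e'}$, and
- $G$ is affine in $z$, with coefficients affine in $(\theta,\lambda)$.

This is a graph cut problem and has the form of definition 1.

A leaf needs no variables. For a sum, take the product of the two representations. For a minimum of $(\mathcal Z_1,G_1)$ and $(\mathcal Z_2,G_2)$, add a variable $s$, and require $z^2_e\le s\le z^1_{e'}$ for all $e,e'$. Put
$$G=G_1(z^1)+G_2(z^2)-(1-s)G_2(\mathbf0)-sG_1(\mathbf1).$$
If $s=0$, then $z^2=\mathbf0$ and $G=G_1(z^1)$. If $s=1$, then $z^1=\mathbf1$ and $G=G_2(z^2)$. This proves the claim.

Now divide the grid into blocks of side at most $b$. At most $2n/b$ edges join different blocks. Assign each such edge to the block of its left or upper endpoint, and give that block a pendant copy of the other endpoint. Dualize the $k$ equations stating that the copy and the original have the same indicators. Thus $r\le2nk/b$.

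By LP duality, the bound is the least expected energy over distributions on the labelings of the blocks in which every copy has the marginal of its original. Such distributions give a point of the local polytope, and every labeling gives such distributions. So (2) holds.

We write the minimum over a block as a formula by nested dissection [14]. Enumerate the labels of the middle row and column, together with those of their pendant copies. These are at most $6b$ nodes. What remains is at most four independent rectangles of side at most $\lfloor b/2\rfloor$. The number of leaves therefore satisfies
$$N(b)\le k^{6b}\bigl(1+4N(\lfloor b/2\rfloor)\bigr),\qquad N(0)=0.$$
By induction, $N(b)\le5k^{15b}\le k^{18b}$. There are at most $n$ blocks, so $m\le nk^{18b}$. For the last assertion of the theorem, take $b=\lfloor\log m/(36\log k)\rfloor$. ∎

For a tree subproblem, enumerating the label of a centroid and recursing gives a formula with $n^{O(\log k)}$ leaves. This justifies the remark after theorem 1.

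## Appendix B. Proof of lemma 5

**The array.** Take a $dq\times dq$ array of cells. Its rows are indexed by the pairs $(f,a)$ with $f$ a left position. Its columns are indexed by the pairs $(g,b)$ with $g$ a right position, and columns with the same $g$ are consecutive. Rows are grouped in the same way. Each cell contains a fork with value $w_{fa,gb}$.

Along row $(f,a)$ runs a path of forks with value $u_{fa}$. For each $g$, a chain of $q-1$ adders along this row accumulates $w_{fa,g1},\dots,w_{fa,gq}$, and the result is joined to the path. Treat the columns in the same way.

This network imposes (3). The solution of a word extends to a $0/1$ solution, because each sum has at most one nonzero term. The cells have bounded size and come in boundedly many types. At most two wires pass through each side of a cell. Draw each type with finitely many crossings.

**A restricted crossing.** This gadget is the additive form of the standard planar crossover [13]. Let wires $\xi$ and $\zeta$ run downward side by side, with $\xi$ on the left. Fork both, and put an adder $\chi=\xi+\zeta$ between them. Fork $\chi$ to two further adders, imposing $\chi=\xi+\zeta'$ on the left and $\chi=\xi'+\zeta$ on the right. Continue downward with $\zeta'$ on the left and $\xi'$ on the right.

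The gadget is planar and forces $\xi'=\xi$ and $\zeta'=\zeta$ over the reals. It has a $0/1$ solution for all $0/1$ inputs except $\xi=\zeta=1$.

**A general crossing.** Use two adders, with a fork between them, to write $\xi=\xi_1+\omega$ and $\zeta=\zeta_1+\omega$. The wires $\xi_1,\omega,\zeta_1$ now run downward in this order. Reverse their order with three restricted crossings. Then form $\zeta'=\zeta_1+\omega$ on the left and $\xi'=\xi_1+\omega$ on the right.

This gadget is planar and forces $\xi'=\xi$ and $\zeta'=\zeta$. For $0/1$ inputs, take $\omega=\xi\zeta$. At most one of the three wires is then nonzero, so the restricted crossings have $0/1$ solutions.

**The drawing.** Replace every crossing by a general crossing gadget. Properties 1 and 2 are preserved, and every cell becomes a plane graph of maximum degree three.

Such a graph can be drawn along the lines of a sufficiently fine grid, with its outgoing wires at prescribed points of the cell boundary. One resolution serves all the cell types. Refining the grid by a further factor of four makes the drawing an induced subgraph, with at least three nodes inside each wire. Adding a margin gives property 3. ∎
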